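\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\hol{\mathrm{Hol}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Aut}{Aut}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Phase retrieval from separated sequences]{Phase Retrieval in the Nevanlinna Class: Two Separated Sequences Never Suffice, Three Can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that if $E$ is the union of two hyperbolically separated sequences in the unit disc, then there are two non-proportional Blaschke products with the same modulus on $E$. Thus, in the theorem that a Nevanlinna function is determined by its modulus on the unit circle and on an inner circle, the inner circle cannot be replaced by any such set, however dense. The number two is optimal: the modulus on a suitable union of three separated sequences determines every Nevanlinna function up to a unimodular constant.
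\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks whether a function in a given class can be recovered, up to a unimodular constant, from its modulus on a given set. For holomorphic functions the question comes from signal analysis, where the Gabor transform leads to the Fock space and the Cauchy wavelet transform leads to Hardy and Bergman spaces. A general account is given by Grohs, Koppensteiner and Rathmair \cite{GKR}.

Many of the known uniqueness theorems use the modulus on two curves. Jaming \cite{Ja} treated entire functions of finite order on two lines whose angle is an irrational multiple of $\pi$, and Mallat and Waldspurger \cite{MW} treated the Hardy space of a half-plane on two parallel lines. Perez \cite{Pe} proved that two crossing segments at such an angle suffice for all holomorphic functions. Improving a result of Pohl, Li and Boche \cite{PLB}, he also proved that a function in the Nevanlinna class is determined by its modulus on the unit circle and on a smaller concentric circle. Chalendar and Partington \cite{CP} then showed that the smaller circle can be replaced by any infinite subset of it, but not by a finite one.

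Discrete sets have been studied mostly in the Fock space. Alaifari and Wellershoff \cite{AW} showed that lattices never suffice there. Grohs, Liehr and Rathmair \cite{GLR} obtained uniqueness from a union of three perturbed lattices, and de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT} recently obtained it from a single separated set. In the hyperbolic setting, Alaifari, Bartolucci and Wellershoff \cite{ABW} asked whether some hyperbolic lattice suffices for the Cauchy wavelet transform.

Our purpose is to find how far the inner circle in the theorem of Perez can be thinned out, measured by the number of hyperbolically separated sequences needed to replace it. The answer is exactly three. The main result is the lower bound: two separated sequences never suffice. No restriction is placed on their density or on their mutual position. In particular, they may approach each other arbitrarily fast, so that the data in effect include a directional derivative of the modulus at every point of a fine net. The only general obstruction that we know of in the literature is that the set must not be a Blaschke sequence. For our second result, that three sequences can suffice, we adapt the idea of \cite{GLR} to the disc.

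Section 2 fixes the notation and states the two theorems. Section 3 contains their proofs and some consequences.

\section{Preliminaries and Statement of Results}

\subsection{Function Spaces and Separated Sequences}

We write $\D$ for the unit disc, $\T$ for the unit circle and $H^p$, $0<p\le\infty$, for the Hardy spaces. The Nevanlinna class $\mathcal N$ consists of the holomorphic functions on $\D$ that are quotients of two functions of $H^\infty$. For $\alpha\ge0$, $A^{-\alpha}$ is the space of $f\in\hol(\D)$ with $f(z)=O((1-|z|)^{-\alpha})$. We use nontangential limits, the inner-outer factorization and Littlewood's subordination principle as in \cite{Du}, and we allow a unimodular constant factor in a Blaschke product. We also need Rudin's extension of Frostman's theorem \cite{Ru}: if $\Phi\in H^p$ is not constant, then $\Phi-a$ has no singular inner factor for almost every $a\in\C$.

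Let $d$ be the hyperbolic distance on $\D$, with length element $2|dz|/(1-|z|^2)$. Unless stated otherwise, lengths and Lipschitz constants on $\D$ refer to $d$. The functions $\log(1-|z|)$ and $\log(1-|z|^2)$ are $1$-Lipschitz. By Harnack's inequality, so is $\log u$ for every positive harmonic function $u$.

A set is \emph{$\delta$-separated} if its distinct points are at distance at least $\delta$, and it is a \emph{separated sequence} if this holds for some $\delta>0$. We always take $\delta\le1$. A $\delta$-separated set has at most $C_\delta e^r$ points in any hyperbolic disc of radius $r$. It is contained in a maximal $\delta$-separated set, and every point of $\D$ is within distance $\delta$ of such a maximal set. The letters $C$ and $c$ in estimates denote positive constants that may change from line to line.

\subsection{Statement of Results}

Let us first note what the Blaschke condition gives. If $E$ is the zero set of a nonconstant Blaschke product $B$, then the inner functions $(1+2B)/(2+B)$ and $(1-2B)/(2-B)$ agree on $E$ and are not proportional; compare \cite[Remark 2.10]{CP}.

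On the other hand, suppose that $f,g\in\mathcal N$ have the same modulus on a non-Blaschke subset of $(-1,1)$. Then $f(z)\overline{f(\bar z)}-g(z)\overline{g(\bar z)}$ vanishes identically, so $|f|=|g|$ on $(-1,1)$. By \cite{Pe}, any two non-Blaschke sequences on two diameters at an angle outside $\pi\mathbb Q$ therefore give uniqueness. Such a set may have few points in total, but the number of its points in a hyperbolic disc of fixed radius is unbounded. Our first result shows that some local crowding is unavoidable.

\begin{theorem}\label{thm:two}
Let $E\subset\D$ be the union of two separated sequences. Then there are Blaschke products $B_1$ and $B_2$ such that $B_1/B_2$ is not constant and
\[
|B_1(z)|=|B_2(z)|,\qquad z\in E.
\]
In particular, the modulus on $E$ and almost everywhere on $\T$ does not determine every function of $H^\infty$ up to a unimodular constant.
\end{theorem}

A maximal separated sequence is not a Blaschke sequence, so in general the two functions cannot be made equal on $E$. Only their moduli can. The next result shows that the number two cannot be increased.

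\begin{theorem}\label{thm:three}
For every $\alpha\ge0$ there is a union $E$ of three separated sequences with the following property. If $f,g\in\mathcal N$ or $f,g\in A^{-\alpha}$, and $|f|=|g|$ on $E$, then $g=cf$ for some $c\in\T$.
\end{theorem}

\section{Proofs and Remarks}

\subsection{Proof of Theorem \ref{thm:two}}

We look for a nonconstant function in some $H^p$ that is real on $E$ and on $\T$. The link between such functions and quotients of inner functions goes back to Helson \cite{He}. We first build a function that is real on a very large set, and then map $E$ into that set.

Let $0<\eta\le1/10$. We call $\Gamma\subset\D$ \emph{$\eta$-rich} if, for every $\tau\in\Aut(\D)$ and every $v\in\C$ with $0<|v|\le1/2$, there are $x,x'\in\tau^{-1}(\Gamma)$ such that
\begin{equation}\label{eq:rich}
|x|\le\eta\qquad\text{and}\qquad|x'-x-v|\le\eta|v|.
\end{equation}

\begin{lemma}\label{lem:steer}
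Let $E$ be the union of two $\delta$-separated sets. There is $\eta>0$, depending only on $\delta$, such that for every $\eta$-rich set $\Gamma$ some nonconstant holomorphic map $\varphi:\D\to\D$ satisfies $\varphi(E)\subset\Gamma$.
\end{lemma}

\begin{lemma}\label{lem:model}
For every $0<\eta\le1/10$ there are $p>0$ and a nonconstant $\Psi\in H^p$ such that $\Psi^{-1}(\R)$ is $\eta$-rich.
\end{lemma}

Assume these lemmas for the moment. We may enlarge one of the two sequences to a maximal separated set. Every point of $\T$ is then a nontangential limit of points of $E$. Take $\eta$ from Lemma \ref{lem:steer}, then $\Psi$ from Lemma \ref{lem:model}, and then $\varphi$ with $\varphi(E)\subset\Psi^{-1}(\R)$. The function $\Phi=\Psi\circ\varphi$ is nonconstant, belongs to $H^p$ by subordination, and is real on $E$. Hence its nontangential limits are real almost everywhere.

By Rudin's theorem, there is $a\notin\R$ such that neither $\Phi-a$ nor $\Phi-\bar a$ has a singular inner factor. These two functions have the same modulus almost everywhere on $\T$, so
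\[
\Phi-a=B_1O\qquad\text{and}\qquad\Phi-\bar a=B_2O
\]
with Blaschke products $B_1,B_2$ and a common outer function $O$. The quotient $B_1/B_2=(\Phi-a)/(\Phi-\bar a)$ is nonconstant and is unimodular on $E$. This proves the theorem.

\subsection{Proof of Lemma \ref{lem:steer}}

Let $E$ be the union of two $\delta$-separated sets. We call $a,a'\in E$ \emph{partners} if $0<d(a,a')<\delta/10$. Partners come from different sets, so every other point of $E$ is at distance at least $9\delta/10$ from both. Thus $E$ splits into \emph{clusters}, each of which is a pair of partners or a single point.

We need an interpolation lemma. It is proved by the familiar iteration with high powers of the reproducing kernel; compare Rochberg \cite{Ro}.

\begin{lemma}\label{lem:int}
There are an integer $q\ge1$ and a constant $C_0$, depending only on $\delta$, with the following property. Let $0<t\le1$, let $u$ be positive and harmonic on $(1+t)\D$, and put
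\[
w_t(z)=\Big(\frac{t}{1+t-|z|}\Big)^q.
\]
Let $E\subset\{|z|\le1-t/2\}$ be the union of two $\delta$-separated sets. Suppose that $y:E\to\C$ satisfies $|y|\le uw_t$ and
\[
|y(a)-y(a')|\le u(a)w_t(a)\,d(a,a')\qquad\text{for all partners }a,a'.
\]
Then there is $\psi\in\hol((1+t)\D)$ with $\psi=y$ on $E$ and $|\psi|\le C_0uw_t$.
\end{lemma}

\begin{proof}
Let $d_t$ be the hyperbolic distance of $(1+t)\D$. Comparing the densities gives $d/6\le d_t\le d$ on the disc $|z|\le1-t/2$. We apply the dilation $z\mapsto z/(1+t)$ and replace $\delta$ by $\delta/6$. It is then enough to prove the statement on $\D$ instead of $(1+t)\D$, for a finite set $E$, with $w(z)=(1-|z|^2)^{-q}$ in place of $w_t$.

Choose a point $a$ in each cluster and call that cluster $E_a$. Put $r_a=\delta/5$ if $E_a$ is a pair and $r_a=\delta/40$ otherwise. Let $D_a$ be the hyperbolic disc with center $a$ and radius $r_a$. Then $E_a\subset D_a$ and
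\begin{equation}\label{eq:far}
d(z,a)\ge2r_a,\qquad z\in D_b,\quad b\ne a.
\end{equation}
Define
\[
\beta_a(z)=\frac{z-a}{1-\bar az},\qquad k_a(z)=\Big(\frac{1-|a|^2}{(1-\bar az)^2}\Big)^q,
\]
so that $|k_a(z)|=w(z)\cosh^{-2q}(d(z,a)/2)$.

For a family $F=(F_a)$ with $F_a\in\hol(D_a)$, put $\|F\|=\max_a\sup_{D_a}|F_a|/(uw)$. Let $L_a$ be the polynomial in $\beta_a$, of degree less than $\#E_a$, that agrees with $F_a/k_a$ on $E_a$. Schwarz's lemma gives $\sup_\D|L_a|\le C_\delta\sup_{D_a}|F_a/k_a|$. With Harnack's inequality, this yields
\begin{equation}\label{eq:peak}
\frac{|k_a(z)L_a(z)|}{u(z)w(z)}\le C_\delta\|F\|\,e^{d(z,a)}\Big(\frac{\cosh(r_a/2)}{\cosh(d(z,a)/2)}\Big)^{2q},\qquad z\in\D,
\end{equation}
where $C_\delta$ does not depend on $q$. Since $\sum_ae^{-2d(z,a)}\le C_\delta$, the function $TF=\sum_ak_aL_a$ satisfies $|TF|\le C_{\delta,q}\|F\|uw$ when $q\ge3$.

Now put $\tilde F_b=-\sum_{a\ne b}k_aL_a$ on $D_b$, so that $F_b=TF+\tilde F_b$ on $E_b$. By \eqref{eq:far}, the quotients of hyperbolic cosines that occur in this sum are at most some $\lambda<1$ depending only on $\delta$. Hence \eqref{eq:peak} gives $\|\tilde F\|\le C_\delta\lambda^{2q-6}\|F\|$. We fix $q$ so large that $\|\tilde F\|\le\|F\|/2$.

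Let $F^0_a$ be the polynomial in $\beta_a$, of degree less than $\#E_a$, that agrees with $y$ on $E_a$. The hypotheses give $\|F^0\|\le C_{\delta,q}$. With $F^{n+1}=\widetilde{F^n}$, the function $\psi=\sum_{n\ge0}TF^n$ has the required properties.
\end{proof}

We turn to Lemma \ref{lem:steer}. In this proof, constants depend only on $\delta$. By a conformal map, we regard $\Gamma$ as a subset of the right half-plane, and we look for $\varphi$ with positive real part.

Let $E_N$ be the union of the clusters that meet $\{|z|\le1-2^{-N}\}$, and let $E_{-1}=\emptyset$. Starting from $\varphi_0(z)=2+z$, we construct $\varphi_N\in\hol((1+2^{-N})\D)$ such that
\[
\re\varphi_N>0\qquad\text{and}\qquad\varphi_N(E_{N-1})\subset\Gamma.
\]
Suppose that $\varphi_N$ is given, and put $t=2^{-N}$ and $u=\re\varphi_N$. We have $1-|z|\ge t/2$ on $E_N$. On $E_N\setminus E_{N-1}$ we also have $1-|z|\le2t$, and hence $w_t\ge3^{-q}$.

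Let $\{a,a'\}$ be a pair in $E_N\setminus E_{N-1}$. The map
\[
\sigma(x)=\varphi_N(a)+2u(a)\frac{x}{1-x}
\]
sends $\D$ conformally onto the half-plane. Put $v=\sigma^{-1}(\varphi_N(a'))$. Then $|v|\le d(a,a')/2\le1/20$ by the Schwarz--Pick lemma. Choose $x,x'\in\sigma^{-1}(\Gamma)$ satisfying \eqref{eq:rich}, with $x'=x$ if $v=0$, and set
\[
y(a)=\sigma(x)-\sigma(0),\qquad y(a')=\sigma(x')-\sigma(v).
\]
On $\frac14\overline\D$, both $|\sigma'|$ and $|\sigma''|$ are at most $Cu(a)$. Therefore $|y(a)|,|y(a')|\le C\eta u(a)$, and
\begin{align*}
|y(a')-y(a)|&\le|\sigma(x')-\sigma(x+v)|+|\sigma(x+v)-\sigma(x)-\sigma(v)+\sigma(0)|\\
&\le C\eta\,u(a)\,d(a,a').
\end{align*}
Note that $u(a)$ and $u(a')$ are comparable. For a one-point cluster $\{a\}$ in $E_N\setminus E_{N-1}$ we define $y(a)$ in the same way. On $E_{N-1}$ we put $y=0$.

Lemma \ref{lem:int} gives $\psi$ with $\psi=y$ on $E_N$ and $|\psi|\le C\eta uw_t$. Put $\varphi_{N+1}=\varphi_N+\psi$. This function maps $E_N$ into $\Gamma$ and agrees with $\varphi_N$ on $E_{N-1}$. Since $w_t\le2^q$ on $(1+t/2)\D$, it has positive real part on that disc if $\eta$ is small in terms of $\delta$. This completes the induction.

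For $|z|\le r<1$ we have
\[
|\varphi_{N+1}(z)-\varphi_N(z)|\le C(1-r)^{-q}\,\eta\,2^{-N}|\varphi_N(z)|.
\]
So $\varphi_N$ converges locally uniformly on $\D$ to a function $\varphi$, and $|\varphi-\varphi_0|\le C\eta$ on $\frac12\overline\D$. For small $\eta$ the limit is nonconstant, and thus has positive real part. At each point of $E$ the sequence is eventually constant, so $\varphi(E)\subset\Gamma$.

\subsection{Proof of Lemma \ref{lem:model}}

We will take $\Psi'=Ge^{M\zeta+\theta}$ with $M$ large and use the method of steepest descent. The three functions have different roles. The correction $\theta$ makes $\Psi$ real on closely spaced curves that follow the level lines of $\im\zeta$. The function $\zeta$ is chosen so that these level lines turn quickly on most of the disc. The zeros of $G$ supply the missing directions on the rest, and they are few enough to keep $\Psi$ in some $H^p$.

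We obtain $\zeta$ and the zeros of $G$ from a compact surface.

\begin{lemma}\label{lem:surface}
Let $0<\eta\le1/10$. There are a compact Riemann surface $S$ of genus $\mathfrak g\ge2$ with universal covering $\Pi:\D\to S$, a set $Z\subset S$ with $\#Z<2\mathfrak g-2$, and a holomorphic $1$-form $\omega$ on $S$, such that a primitive $\zeta$ of $\Pi^*\omega$ has the following properties.
\begin{enumerate}
\item[(a)] The zeros of $\omega$ are simple and lie outside $Z$. If $s,s'$ are zeros of $\zeta'$, then $\zeta(s)-\zeta(s')\notin\R\setminus\{0\}$.
\item[(b)] If $\tau\in\Aut(\D)$ and $\Pi(\tau(\eta\D))$ does not meet $Z$, then there is a path in $\eta\D$ along which $(\zeta\circ\tau)'$ does not vanish and its argument changes by more than $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=2\mathfrak g+2$ and let $S$ be the hyperelliptic surface
\[
Y^2=\prod_{k=1}^n(X-2^k).
\]
We first take $\omega=dX/Y$. We will use the fact that hyperbolic lengths in $S$ are at most hyperbolic lengths in any subdomain of $S$.

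For $2\le j\le n-2$, consider the part of $S$ where $2^{j-1}<|X|<2^{j+2}$. After dividing $X$ by $2^j$, it becomes the double cover of $\{1/2<|X|<4\}$ defined by the square root of $X^{j-1}(X-1)(X-2)$. This cover depends only on the parity of $j$. In each of the two covers, choose a finite $\eta$-dense subset of the compact part $1\le|X|\le2$, avoiding the branch points. Around each chosen point take a small $X$-coordinate disc, without branch points, whose radii have hyperbolic length less than $\eta$.

Since $\tau(\eta\D)$ contains the hyperbolic disc of radius $2\eta$ about $\tau(0)$, lifting these discs gives a number $c=c(\eta)\in(0,1)$ with the following property. Whenever $2^j\le|X(\Pi(\tau(0)))|\le2^{j+1}$, there is a Euclidean disc $D$ of radius $c2^j$, containing no point $2^k$, on which $X\circ\Pi\circ\tau$ has an inverse branch $\iota:D\to\eta\D$. Its center $X_0$ satisfies $2^j\le|X_0|\le2^{j+1}$.

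On $D$ we have $(\zeta\circ\tau)'\circ\iota=1/(Y\iota')$. Suppose that there is no path as in (b). Then $\arg(Y\iota')$ has oscillation at most $\pi$ on $D$, so the logarithmic derivative of $Y\iota'$ at $X_0$ is $O(2^{-j}/c)$. Since $\iota$ is univalent, Bieberbach's inequality gives the same bound for $\iota''/\iota'$. Thus $X_0Y'(X_0)/Y(X_0)=O(1/c)$. But
\[
2X_0\frac{Y'(X_0)}{Y(X_0)}=\sum_{k=1}^n\frac{X_0}{X_0-2^k}=j+O(1/c),
\]
and all the implied constants are absolute. Hence $j<m$ for an integer $m\ge2$ depending only on $\eta$.

So, for $n>m+4$, the required path exists unless $\Pi(\tau(0))$ lies in $\{|X|\le2^m\}$ or in $\{|X|\ge2^{n-1}\}$. These are compact subsets of the subdomains $\{|X|<2^{m+1}\}$ and $\{|X|>2^{n-2}\}$. Up to conformal equivalence, neither of these two pairs of sets depends on $n$. The two compact sets therefore lie within distance $\eta$ of a set $Z$ whose cardinality is bounded independently of $n$. Then (b) holds, and we fix $n$ so large that $\#Z<n-4=2\mathfrak g-2$.

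The existence of a path as in (b) is an open condition on $(\omega,\tau)$. Moreover, the maps $\tau$ considered in (b) form a compact set modulo deck transformations. So (b) remains true for $\omega=(1+\varepsilon X^{\mathfrak g-1})\,dX/Y$ with small $\varepsilon>0$. For small $\varepsilon$ this form has simple zeros, none of them in $Z$. Finally, multiplying $\omega$ by a unimodular constant does not affect (b), and all but countably many constants give the second part of (a).
\end{proof}

We fix these objects and prove Lemma \ref{lem:model} in five steps. Except in Step 4, constants do not depend on the parameters $M$ and $\theta$ introduced below.

\medskip
\noindent\emph{Step 1: the family of functions.}
Put $h=\re\zeta$ and $\Sigma=\{\zeta'=0\}$. The set $\Sigma$ is separated, since it is the lift of a finite set. A deck transformation changes $\zeta$ by an additive constant.

Let $\beta=\#Z/(2\mathfrak g-2)<1$. The hyperbolic area measure $dA$ of $S$ has mass $2\pi(2\mathfrak g-2)$, so the equation $\Delta\log\varrho=2\pi\sum_{a\in Z}\delta_a-\beta\,dA$ has a solution on $S$. The function $\varrho$ is continuous and vanishes exactly on $Z$; we also write $\varrho$ for its lift to $\D$. Since $-\Delta\log(1-|z|^2)=dA$, there is $G\in\hol(\D)$ with
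\[
|G|=\varrho\,(1-|z|^2)^{-\beta}.
\]
Its zeros are simple and form the set $\Pi^{-1}(Z)$.

Let $q$, $C_0$ and $w_t$ be given by Lemma \ref{lem:int} for the separation constant of $\Sigma$, and put $K=3^q\pi$. Let $\mathcal B$ be the set of all sums
\[
\theta=\sum_{N\ge0}\psi_N,\qquad\psi_N\in\hol((1+2^{-N})\D),\qquad|\psi_N|\le C_0Kw_{2^{-N}}.
\]
These series converge locally uniformly on $\D$. With $t=2^{-N}$, Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
(1-|z|)|\psi_N'(z)|\le C\frac{1-|z|}{1+t-|z|}\,w_t(z)\le C\min\Big(\frac{1-|z|}{t},\frac{t}{1-|z|}\Big).
\end{equation}
Summing over $N$, we see that the functions in $\mathcal B$ are uniformly Lipschitz.

For $M\ge1$ and $\theta\in\mathcal B$, let $\Psi$ be a primitive of $Ge^{M\zeta+\theta}$, and put
\[
W=(1-|z|^2)^{1-\beta}e^{Mh+\re\theta}.
\]
Then
\begin{equation}\label{eq:W}
(1-|z|^2)|\Psi'|=\varrho W,\qquad\text{and}\qquad\log W-Mh\ \text{ is $C$-Lipschitz}.
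\end{equation}

A path that $\zeta$ maps injectively onto a straight segment of Euclidean length $T$ has hyperbolic length at most $C(T+1)$. Indeed, by compactness of $S$, the hyperbolic length element is at most $C|d\zeta|$ away from $\Sigma$. Near $s\in\Sigma$ it is at most $C|\zeta-\zeta(s)|^{-1/2}|d\zeta|$, which has bounded integral on short segments.

We call a path \emph{descending} if $\im\zeta$ is constant and $h$ is strictly decreasing along it. By the length bound, a descending path can be continued until $h\to-\infty$, and the continuation is unique as long as it avoids $\Sigma$. If $z'$ is a point with $h(z')=h(z)-T$ on a descending path $\gamma$ that starts at $z$, then \eqref{eq:W} gives
\begin{equation}\label{eq:decay}
W(z')\le CW(z)e^{(C-M)T}.
\end{equation}
Cutting $\gamma$ at the integer values of $T$, we obtain, for large $M$,
\begin{equation}\label{eq:tail}
\int_\gamma|d\Psi|\le CW(z).
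\end{equation}

\medskip
\noindent\emph{Step 2: the choice of $\theta$.}
Two descending paths start at each $s\in\Sigma$. By Lemma \ref{lem:surface}(a), they never meet $\Sigma$ again. Together they form a smooth curve $\gamma_s$, which we parametrize by hyperbolic arc length $\ell\in\R$ with $\gamma_s(0)=s$. We orient these curves compatibly with the deck transformations. Put
\[
I_s(\theta)=\int_{\gamma_s}Ge^{M\zeta+\theta}\,dz.
\]
We claim that for every large $M$ there is $\theta\in\mathcal B$ such that
\begin{equation}\label{eq:real}
I_s(\theta)\in\R\qquad\text{for all }s\in\Sigma.
\end{equation}

Let $\mu_s$ be the probability measure on $\R$ proportional to $e^{Mh(\gamma_s(\ell))}\,d\ell$. Up to additive constants there are only finitely many functions $h\circ\gamma_s$. Each has a strict maximum at $0$ and decreases at least linearly at infinity. Therefore, for every fixed $L$,
\begin{equation}\label{eq:laplace}
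\sup_{s\in\Sigma}\int|\ell|e^{L|\ell|}\,d\mu_s(\ell)\longrightarrow0\qquad(M\to\infty).
\end{equation}
Since $\im\zeta$ is constant on $\gamma_s$, we can write
\[
I_s(\theta)=c_se^{\theta(s)}\int m_{s,\theta}\,d\mu_s,\qquad
m_{s,\theta}(\ell)=\frac{(Ge^\theta)(\gamma_s(\ell))\,\gamma_s'(\ell)}{(Ge^\theta)(s)\,\gamma_s'(0)},
\]
where $c_s\ne0$ does not depend on $\theta$.

Write $\gamma_s=\sigma\circ\gamma_{s_0}$, where $\sigma$ is a deck transformation and $s_0$ belongs to a fixed finite set. By the invariance of $\varrho$, the function $(G\circ\sigma)\sigma'$ is a constant multiple of $G\cdot(\sigma')^{1-\beta}$. Now $\log\sigma'$ is $2$-Lipschitz, while $(G\circ\gamma_{s_0})\gamma_{s_0}'$ is smooth, bounded and nonzero at $0$. It follows that
\[
|m_{s,\theta}(\ell)-1|\le C|\ell|e^{C|\ell|}.
\]
By \eqref{eq:laplace}, we have $|\int m_{s,\theta}\,d\mu_s|\ge1/2$ for all $s$ and $\theta$ when $M$ is large. In particular, $I_s(\theta)\ne0$.

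Consider a partial sum $\theta_N=\psi_0+\dots+\psi_{N-1}$ of a series in $\mathcal B$, and let $t=2^{-N}$. Since $\log w_t$ is $q$-Lipschitz on $\D$, \eqref{eq:cauchy} gives
\[
|\psi_N(\gamma_s(\ell))-\psi_N(s)|\le Cw_t(s)|\ell|e^{q|\ell|}.
\]
For $0\le r\le1$ the function $\theta=\theta_N+r\psi_N$ belongs to $\mathcal B$, and
\[
\frac{d}{dr}\log I_s(\theta)=\frac{\int(\psi_N\circ\gamma_s)\,m_{s,\theta}\,d\mu_s}{\int m_{s,\theta}\,d\mu_s}.
\]
We integrate in $r$ and use \eqref{eq:laplace}. For all $M$ beyond a threshold that does not depend on $s$, $N$ or the series, we get
\begin{equation}\label{eq:newton}
\big|\log I_s(\theta_N+\psi_N)-\log I_s(\theta_N)-\psi_N(s)\big|\le2^{-q}w_t(s)\le w_{t/2}(s),
\end{equation}
with the logarithm continued in $r$.

Let $r_s(\theta)\in(-\pi/2,\pi/2]$ be the argument of $I_s(\theta)$ modulo $\pi$. We choose the $\psi_N$ inductively so that
\begin{equation}\label{eq:res}
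|r_s(\theta_N)|\le Kw_{2^{-N}}(s),\qquad s\in\Sigma.
\end{equation}
By the choice of $K$, this inequality is automatic when $1-|s|\le2^{1-N}$. In particular, it holds for $\theta_0=0$. Suppose that it holds for $N$, and let $t=2^{-N}$. Lemma \ref{lem:int}, with $u$ constant, gives $\psi_N$ such that $|\psi_N|\le C_0Kw_t$ and
\[
\psi_N(s)=-ir_s(\theta_N),\qquad s\in\Sigma,\quad|s|\le1-t.
\]
At these points \eqref{eq:newton} gives \eqref{eq:res} for $N+1$, and at the other points of $\Sigma$ it is automatic.

Let $\theta=\lim\theta_N\in\mathcal B$. For each $s$, we have $I_s(\theta_N)\to I_s(\theta)$ by dominated convergence, and $r_s(\theta_N)\to0$ by \eqref{eq:res}. This proves \eqref{eq:real}. From now on $\theta$ is this function, which depends on $M$.

\medskip
\noindent\emph{Step 3: the imaginary part of $\Psi$.}
We show that, for large $M$, the constant of integration can be chosen so that
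\begin{equation}\label{eq:im}
|\im\Psi|\le CW\qquad\text{on }\D.
\end{equation}
Call $z$ \emph{regular} if $\im\zeta(z)$ is not in the countable set $\im\zeta(\Sigma)$. Regular points are dense. For regular $z$, let $V(z)$ be the limit of $\Psi$ along the infinite descending path from $z$. By \eqref{eq:tail}, $|\Psi(z)-V(z)|\le CW(z)$. So it suffices to prove that $\im V$ is constant.

The set $\D\setminus\Sigma$ is connected and is covered by rectangles in the coordinate $\zeta$, and $V$ is constant along horizontal segments. We thus only have to compare $V(z)$ and $V(z')$ when $z,z'$ are the regular endpoints of an arc $J\subset\D\setminus\Sigma$ that $\zeta$ maps injectively onto a vertical segment of length at most $1$.

Fix $T>0$, and follow the descending paths from the points of $J$ until $h$ has decreased by $T$. Cut $J$ at the points whose paths reach $\Sigma$ during this time. The points of $\Sigma$ so reached are within distance $C(T+1)$ of $z$. They are distinct, because $\im\zeta$ is injective on $J$. Hence there are at most $Ce^{CT}$ cuts.

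Each open piece of $J$ sweeps out the image of a rectangle under a branch of $\zeta^{-1}$. This branch extends continuously to the closed rectangle, because the metric $|d\zeta|$ is complete. The two horizontal sides are descending paths, which we prolong indefinitely. The far vertical side has length at most $C$, and on it $W\le CW(z)e^{(C-M)T}$ by \eqref{eq:W} and \eqref{eq:decay}. By \eqref{eq:W} and \eqref{eq:tail}, the limits of $\Psi$ along the two prolonged sides differ by at most $CW(z)e^{(C-M)T}$.

At a cut, the sides of the two adjacent rectangles run together to a point $s\in\Sigma$, and each then follows one half of $\gamma_s$. The limits of $\Psi$ along them differ by $0$ or $\pm I_s(\theta)$, which is real by \eqref{eq:real}. Adding over all pieces, we find
\[
|\im V(z)-\im V(z')|\le CW(z)e^{(C-M)T}.
\]
For large $M$, letting $T\to\infty$ proves \eqref{eq:im}.

\medskip
\noindent\emph{Step 4: $\Psi$ belongs to some $H^p$.}
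Here constants may depend on $M$. The smooth function $\log W$ is Lipschitz, and its hyperbolic Laplacian equals $-(1-\beta)<0$. So for a small $p\in(0,1)$, with the hyperbolic Laplacian and gradient,
\[
\Delta W^p=\big(p^2|\nabla\log W|^2-p(1-\beta)\big)W^p\le-cW^p.
\]
Since $W^p>0$, Green's formula gives $c\int_\D W^p\log(1/|z|)\,dA\le2\pi W(0)^p$. Consequently,
\[
\int_0^{2\pi}\!\!\int_0^1W(re^{i\vartheta})^p\,\frac{dr}{1-r}\,d\vartheta<\infty.
\]
By \eqref{eq:W}, the inequality $p<1$ and the Lipschitz property of $\log W$,
\[
\sup_{r<1}|\Psi(re^{i\vartheta})-\Psi(0)|^p\le C\sum_{k\ge0}W\big((1-2^{-k})e^{i\vartheta}\big)^p\le C\int_0^1W(re^{i\vartheta})^p\,\frac{dr}{1-r}.
\]
Thus $\Psi\in H^p$. It is nonconstant because $G\not\equiv0$.

\medskip
\noindent\emph{Step 5: $\Psi^{-1}(\R)$ is $\eta$-rich for large $M$.}
Suppose not. Then there are $M_n\to\infty$, with corresponding functions $\Psi_n$ and $W_n$, and there are $\tau_n$ and $v_n$ for which no two zeros of $\im\Psi_n\circ\tau_n$ satisfy \eqref{eq:rich}. We pass to subsequences freely. Since $S$ is compact, we may write $\tau_n=\sigma_n\circ\tilde\tau_n$, where the $\sigma_n$ are deck transformations and $\tilde\tau_n\to\tau\in\Aut(\D)$. Put $\zeta_n=\zeta\circ\tilde\tau_n$ and $\zeta_\infty=\zeta\circ\tau$, and define
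\[
F_n=\frac{e^{M_n\re\zeta_n(0)}}{W_n(\tau_n(0))}\,\Psi_n\circ\tau_n.
\]
By \eqref{eq:W} and \eqref{eq:im}, on each compact subset of $\D$ we have, uniformly in $n$,
\begin{equation}\label{eq:Fn}
F_n'=G_ne^{M_n\zeta_n},\qquad|G_n|\asymp\varrho\circ\tilde\tau_n,\qquad|\im F_n|\le Ce^{M_n\re\zeta_n},
\end{equation}
where $G_n$ is holomorphic. We may assume that $G_n\to G_\infty$ locally uniformly. The zeros of $G_\infty$ are simple and form the set $(\Pi\circ\tau)^{-1}(Z)$.

We first describe $\im F_n$ at the scale $1/M_n$. Let $x_n\to x_0\in\D$ with $\lambda=\zeta_\infty'(x_0)\ne0$. Suppose that either $G_\infty(x_0)\ne0$, in which case we put $k=0$, or $G_n(x_n)=0$ for all $n$, in which case we put $k=1$. Define
\[
H_n(\xi)=M_n^{k+1}e^{-M_n\re\zeta_n(x_n)}F_n\Big(x_n+\frac{\xi}{M_n\lambda}\Big).
\]
Along a subsequence, $H_n'(\xi)\to\kappa\xi^ke^\xi$ locally uniformly on $\C$, with $\kappa\ne0$. For a small fixed $\varepsilon>0$ and large $n$,
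\[
\re\zeta_n(x_n-r/\lambda)\le\re\zeta_n(x_n)-r/2,\qquad0\le r\le\varepsilon.
\]
Hence $|H_n'(\xi)|\le C|\xi|^ke^{\xi/2}$ on $[-\varepsilon M_n,0]$, and $\im H_n(-\varepsilon M_n)\to0$ by \eqref{eq:Fn}. Integrating from $-\varepsilon M_n$, we obtain, locally uniformly on $\C$,
\begin{equation}\label{eq:limit}
\im H_n(\xi)\longrightarrow U(\xi)=
\begin{cases}
\im(\kappa e^\xi),&k=0,\\
\im(\kappa(\xi-1)e^\xi),&k=1.
\end{cases}
\end{equation}
As $U$ is harmonic and nonconstant, every zero of $U$ is a limit of zeros of $\im H_n$. Near a zero where $\nabla U\ne0$, the zero sets are arcs that converge in $C^1$.

We need the following fact: \emph{when $k=1$, the differences of zeros of $U$ are dense in $\C$, and the unit tangent vectors to $\{U=0\}$ at points where $\nabla U\ne0$ are dense in $\T$.} To prove it, translate $\xi$ and change $\kappa$ so that $U=\im(\kappa\xi e^\xi)$.

Let $v\in\C$ with $e^v\notin\R$. The set where $e^v(\xi+v)/\xi\in\R\cup\{\infty\}$ is a circle through $0$, and not a line. At its nonzero points, $U(\xi)=0$ implies $U(\xi+v)=0$. As $\xi$ goes once around the circle from $0$ to $0$, the argument of $\kappa\xi e^\xi$ changes by $\pm\pi$, and its initial value is $\arg(\kappa ve^v)$ modulo $\pi$. If this value is in $\pi\Z$, then $U(0)=U(v)=0$. Otherwise $U$ vanishes at a nonzero point of the circle. In both cases $v$ is a difference of zeros of $U$.

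Next let $\nu\in\T\setminus\R$. The same argument, on the circle where $\nu(\xi+1)/\xi\in\R\cup\{\infty\}$, gives a zero of $U$ at which the derivative of $U$ in the direction $\nu$ vanishes. The only critical point of $U$ is $-1$, and it is a zero only if $\kappa$ is real. So we are done unless $\kappa$ is real. In that case $U$ vanishes on the curve $\xi=-y\cot y+iy$, $|y|<\pi$, and the derivative of $-y\cot y$ takes every nonzero real value at some $y\ne0$. This proves the fact.

We now reach a contradiction in each of two cases.

\emph{Case 1: $M_n|v_n|\to\infty$.} We may assume that $v_n\to v$. Choose $x_0\in\eta\D$ such that $G_\infty\zeta_\infty'$ vanishes neither at $x_0$ nor at $x_0+v$. Apply \eqref{eq:limit} with $x_n=x_0$, and again with $x_n=x_0+v_n$. We find zeros of $\im F_n$ of the form $x_0+O(1/M_n)$ and $x_0+v_n+O(1/M_n)$. They satisfy \eqref{eq:rich} for large $n$.

\emph{Case 2: $M_nv_n$ converges.} We may assume that $v_n/|v_n|\to\nu$. If $G_\infty$ has a zero $x_0\in\eta\D$, then $\lambda=\zeta_\infty'(x_0)\ne0$ by Lemma \ref{lem:surface}(a). We then apply \eqref{eq:limit} with $k=1$ to zeros $x_n\to x_0$ of $G_n$. If there is no such zero, Lemma \ref{lem:surface}(b) gives $x_0\in\eta\D$ with $\lambda\nu\in\R\setminus\{0\}$. We then apply \eqref{eq:limit} with $k=0$ and $x_n=x_0$.

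In the variable $\xi$, the vector $v_n$ becomes $v_n^*=M_n\lambda v_n$. It converges to some $v^*$, and its direction converges to $\nu^*=\lambda\nu/|\lambda|$. When $k=0$, both $v^*$ and $\nu^*$ are real, and $\{U=0\}$ is a union of horizontal lines. When $k=1$, we use the fact proved above. For both values of $k$ we conclude as follows.

If $v^*\ne0$, then $U$ has zeros $\xi,\xi'$ with $|\xi'-\xi-v^*|<\eta|v^*|$, and we take zeros $\xi_n\to\xi$ and $\xi_n'\to\xi'$ of $\im H_n$. If $v^*=0$, then $U$ has a zero $\xi$ with $\nabla U(\xi)\ne0$ and with a unit tangent vector $\nu'$ such that $|\nu'-\nu^*|<\eta$. On the nearby zero arc of $\im H_n$ we take points $\xi_n,\xi_n'\to\xi$ with $(\xi_n'-\xi_n)/|v_n^*|\to\nu'$.

Either way, $|\xi_n'-\xi_n-v_n^*|\le\eta|v_n^*|$ for large $n$. The corresponding zeros of $\im F_n$ tend to $x_0\in\eta\D$, so they satisfy \eqref{eq:rich}. This contradiction completes the proof of Lemma \ref{lem:model}, and with it the proof of Theorem \ref{thm:two}.

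\subsection{Proof of Theorem \ref{thm:three}}

As in \cite{GLR}, we use small triangles to control the gradient of $|f|^2-|g|^2$. Put $\gamma=4\alpha+1$ and let $\Lambda$ be a maximal $r$-separated set. We claim that if $r$ is small in terms of $\gamma$, then every complex-valued harmonic function $H$ with
\begin{equation}\label{eq:sample}
|H(z)|\le C(1-|z|)^{-\gamma}\ \text{ on }\D,\qquad|H(a)|\le C(1-|a|)\ \text{ on }\Lambda
\end{equation}
vanishes identically.

Indeed, for $\varepsilon>0$ let $\rho_\varepsilon(z)=(1-|z|)+\varepsilon(1-|z|)^{-\gamma}$ and $N_\varepsilon=\sup_\D|H|/\rho_\varepsilon<\infty$. The function $\log\rho_\varepsilon$ is $\gamma$-Lipschitz. So the gradient estimate for harmonic functions gives $|H(z)-H(a)|\le C_\gamma rN_\varepsilon\rho_\varepsilon(z)$ whenever $d(z,a)\le r$. Hence $N_\varepsilon\le C'+C_\gamma rN_\varepsilon$, with $C'$ independent of $\varepsilon$. Fix $r\le1$ with $C_\gamma r\le1/2$. Letting $\varepsilon\to0$, we get $|H|\le2C'(1-|z|)$, and $H=0$ by the maximum principle.

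Now put $t_a=\frac{r}{20}(1-|a|)^{4\alpha+3}$ and
\[
E=\Lambda\cup\{a+t_a:a\in\Lambda\}\cup\{a+it_a:a\in\Lambda\}.
\]
Each point is moved by a distance less than $r/4$, so all three sets are $r/2$-separated.

Let $f,g\in A^{-\alpha}$ with $|f|=|g|$ on $E$, and put $u=|f|^2-|g|^2$. The second derivatives of $u$ are $O((1-|z|)^{-2\alpha-2})$. For $a\in\Lambda$, the function $u$ vanishes at $a$, $a+t_a$ and $a+it_a$, so
\[
|\nabla u(a)|\le Ct_a(1-|a|)^{-2\alpha-2}.
\]
Consider $H=fg(f'g-fg')\in A^{-\gamma}$. At the points of $\Lambda$ we have $|f|=|g|$, and therefore
\[
fg\,\partial u=|f|^2f'g-|g|^2fg'=|fg|(f'g-fg').
\]
Thus $|H(a)|=|f(a)g(a)\,\partial u(a)|\le C(1-|a|)$ on $\Lambda$. So \eqref{eq:sample} holds, and $H=0$.

The claim also shows that no nonzero function of $A^{-\alpha}$ vanishes on $\Lambda$. So if one of $f,g$ is zero, then both are. Otherwise $f'g-fg'=0$, and $g=cf$ for a constant $c$. Evaluating at a point of $\Lambda$ where $f\ne0$ gives $|c|=1$.

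Finally, if $f,g\in\mathcal N$, choose a nonzero $k\in H^\infty$ with $kf,kg\in H^\infty\subset A^{-\alpha}$, and apply the above to $kf$ and $kg$. This proves the theorem.

\begin{corollary}
Let $\mathcal X$ be a Hardy space $H^p$, the class $\mathcal N$, or a Bergman space on $\D$ with weight $(1-|z|^2)^b$, $b>-1$. The least number of separated sequences whose union determines every function of $\mathcal X$ by its modulus, up to a unimodular constant, is three. For $H^p$ and $\mathcal N$, this number is still three if the modulus on $\T$ is also given.
\end{corollary}

\begin{proof}
Each of these classes contains $H^\infty$ and is contained in $\mathcal N$ or in some $A^{-\alpha}$. So Theorems \ref{thm:two} and \ref{thm:three} both apply.
\end{proof}

\begin{remark}
The zeros of the functions in Theorem \ref{thm:two} cannot be avoided. If $f,g\in\mathcal N$ have no zeros, then $\log|f/g|$ is the Poisson integral of a finite measure, so it is $O((1-|z|)^{-1})$. If $|f|=|g|$ on $\Lambda$, it satisfies \eqref{eq:sample} and vanishes identically. Hence a single separated sequence can suffice for zero-free functions.
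\end{remark}

\begin{remark}
Up to a positive weight, the Cauchy wavelet transforms of the $L^2$ signals with positive frequencies form a weighted Bergman space of the upper half-plane. This space is invariant under multiplication by Blaschke products. By Theorem \ref{thm:two}, the magnitudes of the transform therefore fail to determine all such signals on any union of two hyperbolically separated sets. This includes any union of two of the lattices considered in \cite{ABW}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ABW} R. Alaifari, F. Bartolucci and M. Wellershoff, \emph{Unique wavelet sign retrieval from samples without bandlimiting}, arXiv:2302.08129.

\bibitem{AW} R. Alaifari and M. Wellershoff, \emph{Phase retrieval from sampled Gabor transform magnitudes: counterexamples}, J. Fourier Anal. Appl. \textbf{28} (2022), Paper No. 9.

\bibitem{CP} I. Chalendar and J. R. Partington, \emph{Phase retrieval on circles and lines}, Canad. Math. Bull. (2024), arXiv:2403.16255.

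\bibitem{DGLT} J. de Dios Pont, J. Greilhuber, L. Liehr and M. A. Taylor, \emph{Phase retrieval from a uniformly discrete point set}, arXiv:2609.28341.

\bibitem{Du} P. L. Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, New York, 1970.

\bibitem{GKR} P. Grohs, S. Koppensteiner and M. Rathmair, \emph{Phase retrieval: uniqueness and stability}, SIAM Rev. \textbf{62} (2020), 301--350.

\bibitem{GLR} P. Grohs, L. Liehr and M. Rathmair, \emph{Phase retrieval in Fock space and perturbation of Liouville sets}, arXiv:2308.00385.

\bibitem{He} H. Helson, \emph{Large analytic functions II}, in: Analysis and Partial Differential Equations, Dekker, New York, 1990, 217--220.

\bibitem{Ja} P. Jaming, \emph{Uniqueness results in an extension of Pauli's phase retrieval problem}, Appl. Comput. Harmon. Anal. \textbf{37} (2014), 413--441.

\bibitem{MW} S. Mallat and I. Waldspurger, \emph{Phase retrieval for the Cauchy wavelet transform}, J. Fourier Anal. Appl. \textbf{21} (2015), 1251--1309.

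\bibitem{Pe} R. Perez III, \emph{A note on the phase retrieval of holomorphic functions}, Canad. Math. Bull. \textbf{64} (2021), 779--786.

\bibitem{PLB} V. Pohl, N. Li and H. Boche, \emph{Phase retrieval in spaces of analytic functions on the unit disk}, Proc. International Conference on Sampling Theory and Applications (SampTA), 2017.

\bibitem{Ro} R. Rochberg, \emph{Interpolation by functions in Bergman spaces}, Michigan Math. J. \textbf{29} (1982), 229--236.

\bibitem{Ru} W. Rudin, \emph{A generalization of a theorem of Frostman}, Math. Scand. \textbf{21} (1967), 136--143.

\end{thebibliography}

\end{document}
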